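\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\T{{\sf T}}\def\ii{\mathrm i}\def\cC{\mathcal C}\def\cD{\mathcal D}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\va{\mathbf a}\def\vb{\mathbf b}\def\ve{\mathbf e}\def\vf{\mathbf f}
\def\vg{\mathbf g}\def\vh{\mathbf h}\def\vq{\mathbf q}\def\vr{\mathbf r}
\def\vu{\mathbf u}\def\vv{\mathbf v}\def\vw{\mathbf w}\def\vx{\mathbf x}
\def\vy{\mathbf y}\def\vz{\mathbf z}
\def\vmu{\boldsymbol\mu}\def\vxi{\boldsymbol\xi}\def\vth{\boldsymbol\theta}
\def\vl{\boldsymbol\ell}\def\vde{\boldsymbol\delta}\def\vpi{\boldsymbol\pi}
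\def\veta{\boldsymbol\eta}\def\vnu{\boldsymbol\nu}
\def\vbeta{\boldsymbol\beta}\def\vtau{\boldsymbol\tau}
\def\mA{\mathbf A}\def\mB{\mathbf B}\def\mD{\mathbf D}\def\mG{\mathbf G}
\def\mH{\mathbf H}\def\mI{\mathbf I}\def\mJ{\mathbf J}\def\mK{\mathbf K}
\def\mL{\mathbf L}\def\mP{\mathbf P}\def\mR{\mathbf R}\def\mT{\mathbf T}
\def\mZ{\mathbf Z}
\def\mLa{\tilde{\mathbf\Lambda}}\def\mDe{\mathbf\Delta}
\def\mTh{\mathbf\Theta}\def\mOm{\bar{\mathbf\Omega}}
\def\cA{\boldsymbol{\mathcal A}}\def\cM{\boldsymbol{\mathcal M}}

\begin{document}

\title{A Short Proof of the Large Dimensional Score Asymptotics in Multi-task Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short and self-contained derivation of the asymptotic law of the score in the multi-task semi-supervised classifier of L\'eger and Couillet, for concentrated data and uncertain labels. Removing one sample leads to an identity of Stein's type. Three choices of test function in this identity give the mean, the variance and the limit law. No deterministic equivalent of the resolvent is used. The original statement cannot be proved as printed: a prefactor and the centering terms must be corrected, and the score is Gaussian only if one explicit projection of the data is. We prove the corrected theorem for the whole original class of distributions, and show by examples that each correction is necessary.
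\end{abstract}

\section{Introduction}

A classifier that predicts its own error rate is most useful when the prediction can be checked by those who rely on it. L\'eger and Couillet \cite{LC} proposed such a classifier, which handles several tasks, unlabeled data and uncertain labels. Their choices of labels, threshold and hyperparameters all rest on one theorem, which describes the score of an unlabeled sample when the dimension and the number of samples grow together. They end their article by asking for a more direct route to their results.

The proof in \cite{LC} imports a deterministic equivalent of a resolvent from \cite{CL}, and derives a second one for a product of two resolvents. It then expands the first two moments of the score over pairs and triples of samples, with correction terms for the dependence caused by centering. It contains no argument for the shape of the limit law.

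Here we study the weight vector of the classifier instead, and we never remove more than one sample. This has the following benefits:
\begin{itemize}
\item Centering is absorbed in an exact rank-one formula.
\item One identity (Proposition~\ref{prop:stein}) replaces both deterministic equivalents and both moment expansions. It also gives the limit law.
\item The only estimates needed concern a linear form, a quadratic form and the norm of the data matrix. No limit theorem of random matrix theory is quoted.
\item The same identity selects the right solution of the fixed-point equation, and shows that the inverses in the final formulas exist.
\end{itemize}
The theorem we obtain differs from the printed one in three places, where the latter is false. Section~\ref{sec:lim} gives counterexamples. For Gaussian data and labels of zero mean in each task, we recover exactly the Gaussian law with the mean and variance computed in the appendix of \cite{LC}. All comparisons refer to the arXiv version of February 2024.

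Leave-one-out analysis is a standard tool for high dimensional estimators \cite{EK}, and a single-task version of the classifier was analysed for Gaussian data by Mai and Couillet \cite{MC}. It is also known that a score may behave as a non-Gaussian projection plus an independent Gaussian variable. This was found for linear factor mixtures in \cite{ML}, derived in \cite{YLTL} from a Gaussian hypothesis on the estimator, and proved in \cite{ZLTL} under a Poincar\'e inequality for convex losses of bounded slope. In \cite{Lou}, leave-one-out expansions and Stein's method give a central limit theorem for fixed projections of convex M-estimators. These four works concern convex losses, whereas the data term of the present model is not convex.

Several devices below are borrowed. The Gaussian characterization is Stein's \cite{St}, used through characteristic functions as in \cite{Ti}. Chatterjee applied Stein's method to local fields of spin glasses \cite{Ch10}, and Lemma~\ref{lem:avg} is a form of his variance argument for mean-field equations \cite{Ch07}. The rank-one update of a centered sum is Welford's \cite{We}. The trace equation is derived in the manner of \cite{SB}, and uniqueness of its solution in the manner of \cite{CDS}. Our contribution is the identity that joins these devices into one short proof.

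Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} states the theorem for exact labels, and Section~\ref{sec:unc} for uncertain ones. Section~\ref{sec:lim} compares it with the printed statement. The proof is in the appendices.

Matrices and vectors are in bold. Superscripts $s,t$ refer to tasks and the subscript $j$ to a class. Vectors of $\R^{2T}$ are indexed by the pairs $(t,j)$. We write $\ve_i$ for a canonical basis vector, $\cD_{\vv}$ for the diagonal matrix with diagonal $\vv$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. We set $\ip{\vu}{\vv}=\vu^\T\vv$, also for complex vectors.

\section{Model and assumptions}
\label{sec:model}

The samples $\vx_1,\dots,\vx_n\in\R^p$ are divided among a fixed number $T$ of tasks. The index set $\cC^t$ of Task $t$ has size $n^t$ and is split into two classes $\cC^t_1,\cC^t_2$. Class $\cC^t_j$ has mean $\vmu^t_j$ and contains $n^t_j$ samples, of which $n^t_{\ell j}$ are labeled. A subscript $(i)$ refers to the class of sample $i$, and we write $\vx_i=\vmu_{(i)}+\vxi_i$. The algorithm is invariant under a translation of each task, so we take $n^t_1\vmu^t_1+n^t_2\vmu^t_2=0$. Let $\cM\in\R^{2T\times2T}$ be the Gram matrix of these centered means.

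\begin{assumption}[Data distribution]
\label{as:data}
The $\vxi_i$ are independent, with mean zero and covariance $\mI_p$. There are constants $C_0,c_0>0$ such that, for every $i$, every $1$-Lipschitz $\Phi:\R^p\to\R$ and every $u>0$,
\[
\P\big(|\Phi(\vxi_i)-\E\Phi(\vxi_i)|\ge u\big)\le C_0e^{-(u/c_0)^2}.
\]
\end{assumption}

\begin{assumption}[Growth rate]
\label{as:growth}
As $n\to\infty$, we have $p/n\to c>0$, $n^t_j/n\to\rho^t_j>0$ and $n^t_{\ell j}/n^t_j\to\eta^t_j>0$. We put $\rho^t=\rho^t_1+\rho^t_2$ and $\eta^t=(\rho^t_1\eta^t_1+\rho^t_2\eta^t_2)/\rho^t$.
\end{assumption}

Let $\mLa=\mathbf\Lambda/\alpha$ be the symmetric $T\times T$ matrix of hyperparameters. We do not need it to be positive semidefinite. As is implicit in \cite{LC}, the small matrices that describe the problem ($\cM$, $\mLa$, and $\bar\mD,\tilde\mD$ in Section~\ref{sec:unc}) are deterministic and converge. We use the same letter for such a quantity and its limit.

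Set $N=Tp$, $\vz_i=\ve_t\otimes\vx_i\in\R^N$ for $i\in\cC^t$, $\mZ=[\vz_1,\dots,\vz_n]$ and $\mA=\mLa\otimes\mI_p$. Let $\mP$ be the orthogonal projector onto the vectors of $\R^n$ whose sum over each task is zero. Given a deterministic label vector $\vy\in\R^n$, equal to zero on unlabeled samples, the score vector of \cite{LC} is
\begin{equation}
\label{eq:f}
\vf=(\mI_n-\mP\mK\mP)^{-1}\vy,\qquad \mK=\frac1N\mZ^\T\mA\mZ .
\end{equation}
It is obtained there under the convexity condition $\alpha>\|\tilde{\mathbf W}\|$, which reads $\|\mP\mK\mP\|<1$. We use only one side of this condition, with a fixed margin.

\begin{assumption}[Convexity]
\label{as:conv}
For some $\varepsilon\in(0,1)$, we have $\mI_n-\mP\mK\mP\succeq\varepsilon\mI_n$ with probability tending to one.
\end{assumption}

\section{Main results}
\label{sec:results}

The labels enter the result only through the limits
\begin{equation}
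\label{eq:lab}
\ell^t_j=\lim\frac1{n^t_j}\sum_{i\in\cC^t_j}y_i,\qquad
\bar y^t=\lim\frac1{n^t}\sum_{i\in\cC^t}y_i,\qquad
\gamma^t=\lim\frac1{n^t}\sum_{i\in\cC^t}y_i^2 .
\end{equation}
In this section each labeled sample of $\cC^t_j$ has the label $\tilde y^t_j$, where $\tilde\vy\in\R^{2T}$ is fixed. Then
\begin{equation}
\label{eq:L}
\vl=\mL\tilde\vy,\qquad \bar y^t=\ip{\vpi^t}{\vl},\qquad
\gamma^t=\eta^t\sum_{j,j'}\tilde\mD_{(t,j),(t,j')}\,\tilde y^t_j\tilde y^t_{j'},
\end{equation}
with $\vpi^t=\sum_j(\rho^t_j/\rho^t)\ve_{t,j}$, $\mL=\cD_{\veta}$ and $\tilde\mD=\diag\big(\rho^t_j\eta^t_j/(\rho^t\eta^t)\big)_{t,j}$.

The score is described by four small unknowns: a symmetric matrix $\cA\in\R^{T\times T}$, and vectors $\vde\in(-\infty,1)^T$, $\vth\in\R^{2T}$ and $\vq\in\R^T$. As functions of these, define
\begin{equation}
\label{eq:defs}
\begin{gathered}
\kappa^t_j=\frac{\rho^t_j}{Tc(1-\delta^t)},\qquad
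\mDe=\diag(\kappa^t_j)_{t,j},\qquad
\mDe_0=\diag(\kappa^t_1+\kappa^t_2)_t,\\
\mTh_0=(\cA\otimes\one_2\one_2^\T)\odot\cM,\qquad
\mH_{ts}=\frac{\rho^s\cA_{ts}^2}{T^2c(1-\delta^s)^2},\\
\vb^t=\sum_{s,j}\cA_{ts}\kappa^s_j(\ell^s_j+\theta^s_j)\vmu^s_j,\qquad
\beta^t=\lim\|\vb^t\|^2,\\
\nu^t=\lim\frac1{n^t}\sum_{i\in\cC^t}(y_i-\bar y^t+\theta_{(i)})^2,\qquad
\vtau=\mH(\vnu+\vq).
\end{gathered}
\end{equation}
The unknowns are required to solve
\begin{align}
\cA&=\mLa+\cA\mDe_0\mLa,\qquad \delta^t=\cA_{tt}/T,\label{eq:A}\\
\vth&=\mTh_0\mDe(\vl+\vth),\label{eq:th}\\
\vq&=\vbeta+\mH(\vnu+\vq).\label{eq:q}
\end{align}
In the notation of \cite{LC}, $\mDe=\cD_{\tilde{\vde}}$, $\mDe_0=\cD_{\bar{\vde}}$ and $\mH=\bar{\mathbf S}\cD_{\bar{\boldsymbol\rho}}$. Equation \eqref{eq:A} gives $(\mI+\mDe_0\cA)(\mI-\mDe_0\mLa)=\mI$, so it is equivalent to their equation $\cA=\mLa+\mLa(\mDe_0^{-1}-\mLa)^{-1}\mLa$.

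\begin{proposition}
\label{prop:sol}
Under Assumptions \ref{as:data}--\ref{as:conv}, equation \eqref{eq:A} has exactly one solution for which $\mH$ has spectral radius less than one. For this solution $\mI_{2T}-\mTh_0\mDe$ is invertible. Hence \eqref{eq:th} and \eqref{eq:q} determine $\vth$ and $\vq$.
\end{proposition}

From now on the letters denote this solution. Let $\bar\vr^t\in\R^T$ be row $t$ of $\mH(\mI_T-\mH)^{-1}$. We use the following quantities of \cite{LC}:
\begin{itemize}
\item $\mTh=(\mI_{2T}-\mTh_0\mDe)^{-1}\mTh_0$, which is symmetric;
\item $\vr^t=\sum_s\bar r^t_s\vpi^s$ and $\mT^t=\diag(\bar r^t_s\eta^s)_s\otimes\one_2\one_2^\T$;
\item $\mOm^t_0=\big[(\cA\cD_{\ve_t+\bar\vr^t}\cA)\otimes\one_2\one_2^\T\big]\odot\cM$ and $\mOm^t=(\mI_{2T}-\mTh_0\mDe)^{-1}\mOm^t_0(\mI_{2T}-\mDe\mTh_0)^{-1}$.
\end{itemize}

\begin{theorem}
\label{th:main}
Under Assumptions \ref{as:data}--\ref{as:conv}, let $i\in\cC^t_j$ be unlabeled, and put
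\[
m^t_j=\frac{\theta^t_j-\delta^t\bar y^t}{1-\delta^t},\qquad
\sigma^t=\frac{\sqrt{q^t}}{1-\delta^t}.
\]
\begin{enumerate}
\item[(i)] There are events $\Omega$ with $\P(\Omega)\to1$ such that the mean and variance of $f_i1_\Omega$ tend to $m^t_j$ and $(\sigma^t)^2$.
\item[(ii)] For every bounded continuous $\varphi$, we have $\E\varphi(f_i)-\E\varphi(f_i^\star)\to0$, where
\[
f^\star_i=m^t_j+\frac{\ip{\vxi_i}{\vb^t}+\sqrt{\tau^t}\,W}{1-\delta^t}
\]
and $W\sim\mathcal N(0,1)$ is independent of $\vxi_i$.
\item[(iii)] The convergence in law $f_i\to\mathcal N\big(m^t_j,(\sigma^t)^2\big)$ holds if and only if
\begin{equation}
\label{eq:gauss}
\ip{\vxi_i}{\vb^t}\to\mathcal N(0,\beta^t)\quad\text{in law}.
\end{equation}
In particular, it holds for Gaussian data.
\item[(iv)] In closed form, $m^t_j=\ip{\va^t_j}{\tilde\vy}/(1-\delta^t)$ and $\sigma^t=\sqrt{\tilde\vy^\T\mB^t\tilde\vy}/(1-\delta^t)$, with
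\begin{align*}
\va^t_j&=\mL^\T\big(\mDe\mTh\ve_{t,j}-\delta^t\vpi^t\big),\\
\mB^t&=\mL^\T\Big[2\mDe\mTh\cD_{\vr^t}+\mDe\big(\mTh\cD_{\vr^t}\mTh+\mOm^t\big)\mDe-\sum_s\bar r^t_s\vpi^s(\vpi^s)^\T\Big]\mL+\mT^t\odot\tilde\mD .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:gauss} involves only the sample being classified. By Lyapunov's theorem, it holds if $\vxi_i$ has independent coordinates and $\max_{s,j}\|\vmu^s_j\|_\infty\to0$. It also holds for any law in Assumption~\ref{as:data} and most orientations of the means, by the argument of \cite{DF}. Indeed, a uniform random rotation of the means turns $\vb^t$ into a vector within $o_\P(1)$ of some $\vu\sim\mathcal N(0,\beta^t\mI_p/p)$. As a function of $\vu$, the quantity $\E_{\vxi_i}e^{\ii\omega\ip{\vxi_i}{\vu}}$ has mean $\E e^{-\omega^2\beta^t\|\vxi_i\|^2/2p}$ and mean squared modulus $\E e^{-\omega^2\beta^t\|\vxi_i-\vxi_i'\|^2/2p}$, with $\vxi_i'$ an independent copy. By Lemma~\ref{lem:conc}, these tend to $e^{-\omega^2\beta^t/2}$ and its square.
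\end{remark}

\section{Uncertain labeling}
\label{sec:unc}

Suppose now that each labeled sample $i\in\cC^t$ comes with deterministic probabilities $(d_{i1},d_{i2})$ of belonging to the two classes, and has the label $y_i=d_{i1}\tilde y^t_1+d_{i2}\tilde y^t_2$. Following \cite{LC}, define two block diagonal matrices, with one $2\times2$ block per task:
\begin{itemize}
\item $\bar\mD_{(t,j),(t,j')}$ is the average of $d_{ij'}$ over the labeled samples of $\cC^t_j$;
\item $\tilde\mD_{(t,j),(t,j')}$ is the average of $d_{ij}d_{ij'}$ over the labeled samples of $\cC^t$.
\end{itemize}
Then \eqref{eq:L} holds with this $\tilde\mD$ and with $\mL=\cD_{\veta}\bar\mD$.

\begin{theorem}
\label{th:unc}
Under Assumptions \ref{as:data}--\ref{as:conv}, statements (i)--(iv) of Theorem~\ref{th:main} hold for uncertain labels, with these matrices $\mL$ and $\tilde\mD$.
\end{theorem}

Exact labels give back Theorem~\ref{th:main}, so we prove only Theorem~\ref{th:unc}.

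\section{Limitations}
\label{sec:lim}

\subsection{Necessary changes to the printed statement}

The three examples below share one setting. Take $T=1$, two classes of equal size, $\vmu_2=-\vmu_1=\ve_1$, exact labels, $\eta_1=\eta_2=\frac12$ and $\mLa=1/\alpha$. For a large fixed $\alpha$, Lemma~\ref{lem:conc} gives $\|\mK\|\le\frac12$ with probability tending to one, so Assumption~\ref{as:conv} holds. The matrix $\mG$ of Appendix~\ref{app:loo} satisfies $\mG\succeq\mA$, and $\frac1p\tr\mG\to\delta$. Hence $\delta=\cA\in(0,1)$ and $\bar r>0$.

\emph{Gaussianity.} In \cite{LC} the Gaussian limit is asserted for all data satisfying Assumption~\ref{as:data}. Let $\vxi_i$ have independent coordinates, the first uniform on $[-\sqrt3,\sqrt3]$ and the others standard Gaussian. This vector is a Lipschitz image of a Gaussian vector, so Assumption~\ref{as:data} holds. Take $\tilde\vy=(-1,1)$. Then $\vb$ is a fixed multiple of $\ve_1$. It is not zero: otherwise $\theta_j=\ip{\vmu_j}{\vb}=0$, and \eqref{eq:defs} would give $\vb=\delta\kappa_1\ve_1\ne0$. By (ii), the limit law of the score is the convolution of a uniform law and a Gaussian law. Its characteristic function has zeros, so it is not Gaussian.

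\emph{The prefactor.} The theorems of \cite{LC} multiply by $1-\delta^t$ where (iv) divides by it. Their appendix divides, as we do. With Gaussian noise and $\tilde\vy=(-1,1)$, both versions of $\va_j$ give $\ip{\va_j}{\tilde\vy}=\theta_j\ne0$, so the two means differ. This misprint has no effect on the ratio $(m^t_2-m^t_1)/\sigma^t$.

\emph{The centering terms.} In place of our terms in $\vpi^s$, the printed $\va^t_j$ and $\mB^t$ have terms involving matrices $\mathbf\Gamma$ and $\mathbf\Gamma^t$. All other terms agree. Neither set of centering terms contributes when every $\bar y^s$ is zero. For $T=1$ and $\chi=\delta/(1-\delta)$, the printed contributions to $\ip{\va_j}{\tilde\vy}$ and $\tilde\vy^\T\mB\tilde\vy$ are
\[
-\chi\bar y\qquad\text{and}\qquad-2\chi\bar r\bar y^2-(\ell_1+\ell_2)\bar r\bar y-\chi^2\bar y^2,
\]
whereas ours are $-\delta\bar y$ and $-\bar r\bar y^2$. Take Gaussian noise and $\tilde\vy=(1,1)$. Then $\ell_1=\ell_2=\bar y=\gamma=\frac12$, $\vth=0$ and $\vb=0$. The printed value of $\tilde\vy^\T\mB\tilde\vy$ is $-\chi\bar r/2-\chi^2/4$, which would make the variance negative. The correct value is $\bar r/4$.

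\subsection{Cases not covered}

We do not treat the boundary case in which the largest eigenvalue of $\mP\mK\mP$ tends to one. As in the theorems of \cite{LC}, the covariance is isotropic, and the labels and hyperparameters do not depend on the noise.

\section{Concluding remarks}

The long formulas in (iv) are the solution of two small linear systems, \eqref{eq:th} and \eqref{eq:q}, whose unknowns have a direct meaning. The number $\theta^t_j$ is the overlap between the weight vector of Task $t$ and a class mean, and $q^t$ is the squared norm of that vector. The part $\tau^t$ of $q^t$ comes from the noise in the training set, and always contributes a Gaussian term to the score. The part $\beta^t$ comes from a fixed direction, along which the score keeps the law of the data.

\appendices

\section{Two elementary lemmas}

For random variables that depend on $n$, and possibly on a sample index $i$, we write $U=O(a_n)$ if $U/a_n$ is bounded in every $L^k$, $k<\infty$. We write $U\simeq V$ if $U-V\to0$ in every $L^k$. Both are meant uniformly in $i$. The relation $\simeq$ is preserved by multiplication by an $O(1)$ variable, by Lipschitz maps, by averaging over $i$ and by conditional expectation. Also, an $O(1)$ variable that vanishes with probability tending to one is $\simeq0$. ``Bounded'' means bounded in norm by a deterministic constant $C$ independent of $n$ and $i$.

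\begin{lemma}
\label{lem:conc}
Let the vectors $\vu,\vv$ and the matrix $\mB$ be bounded, possibly complex, and jointly independent of $\vxi_i$. Then
\[
\ip{\vxi_i}{\vv}=O(1),\qquad \tfrac1p(\vxi_i+\vu)^\T\mB(\vxi_i+\vv)\simeq\tfrac1p\tr\mB .
\]
Moreover, $\P(\|\mZ\|\le C_1\sqrt n)\to1$ for some constant $C_1$.
\end{lemma}

\begin{IEEEproof}
Condition on $\vu,\vv,\mB$. The first claim follows from Assumption~\ref{as:data}, and it reduces the second to $\vu=\vv=0$. By symmetrization and linearity we may take $\mB$ real with $0\preceq\mB\preceq\mI_p$. Then $F=\|\mB^{1/2}\vxi_i\|$ is $1$-Lipschitz in $\vxi_i$, and $\E F^2=\tr\mB\le p$. Thus $F-\E F=O(1)$ and $0\le\sqrt{\tr\mB}-\E F\le\sqrt{\operatorname{Var}F}\le C$. It follows that $F^2-\tr\mB=O(\sqrt p)$.

The last claim is the usual net argument \cite[Sec.~4.4]{Ve}. For unit vectors $\vu\in\R^p$ and $\vv\in\R^n$, the sum $\sum_iv_i\ip{\vu}{\vxi_i}$ is sub-Gaussian with a bounded constant, by independence. A union bound over $\frac14$-nets of the two spheres, with at most $9^{p+n}$ pairs, gives $\|[\vxi_1,\dots,\vxi_n]\|\le C\sqrt n$ with probability tending to one. The means add at most $C\sqrt n$, and $\|\mZ\|\le\|[\vx_1,\dots,\vx_n]\|$.
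\end{IEEEproof}

Let $\E_i$ denote expectation over $\vxi_i$ alone. Call $Y=O(1)$ \emph{insensitive} if $Y\simeq\E_iY$. This holds as soon as $Y\simeq Y_{-i}$ for some functions $Y_{-i}$ of the samples other than $\vx_i$. Sums, products and Lipschitz functions of insensitive variables are insensitive. If $Y$ is insensitive and $U=O(1)$, then $\E_i[YU]\simeq Y\E_iU$.

\begin{lemma}
\label{lem:avg}
If $Y$ is insensitive and $Y\simeq\frac1N\sum_i(U_i-\E_iU_i)$ with $U_i=O(1)$, then $Y\simeq0$.
\end{lemma}

\begin{IEEEproof}
Since $\E_i$ is an orthogonal projection in $L^2$,
\[
\E|Y|^2=\frac1N\sum_i\E\big[\overline Y(U_i-\E_iU_i)\big]+o(1)
=\frac1N\sum_i\E\big[(\overline Y-\E_i\overline Y)U_i\big]+o(1)\to0 .
\]
As $Y=O(1)$, H\"older's inequality gives convergence in every $L^k$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:sol} and Theorem~\ref{th:unc}}

There are two stages:
\begin{itemize}
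\item We remove one sample (Section~\ref{app:loo}) and deduce the Stein identity (Section~\ref{app:stein}).
\item We read from this identity the mean and variance (Section~\ref{app:mv}) and the law (Section~\ref{app:law}). Section~\ref{app:closed} rewrites the result in closed form.
\end{itemize}
Except where we consider the unlabeled sample of the theorem, $\vy$ may be any deterministic vector with bounded entries for which the limits \eqref{eq:lab} exist.

\subsection{Removing one sample}
\label{app:loo}

Let $\Omega$ be the event that $\mI_n-\mP\mK\mP\succeq\varepsilon\mI_n$ and $\|\mZ\|\le C_1\sqrt n$. Then $\P(\Omega)\to1$. On $\Omega$, let $\bar\vx^t$ be the empirical mean of Task $t$, and put
\[
\mR=\mP(\mI_n-\mP\mK\mP)^{-1}\mP,\qquad \vg=\mR\vy,\qquad
\vw=\tfrac1N\mA\mZ\vg,\qquad \mG=\mA+\tfrac1N\mA\mZ\mR\mZ^\T\mA .
\]
Off $\Omega$, set all these quantities to zero. Then $\mR$, $\vw$, $\mG$ and $\bar\vx^t$ are bounded, and $\mG$ is symmetric. We write $\mG^{ts}\in\R^{p\times p}$ and $\vw^t\in\R^p$ for the blocks; $\vw^t$ is the weight vector of Task $t$. On $\Omega$, the definitions and Woodbury's identity give
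\begin{equation}
\label{eq:basic}
\vf=(\mI_n-\mP)\vy+\vg,\quad \vg=\mP(\vy+\mZ^\T\vw),\quad
\mG=\big(\mI_N-\tfrac1N\mA\mZ\mP\mZ^\T\big)^{-1}\mA,\quad \vw=\tfrac1N\mG\mZ\mP\vy .
\end{equation}
The empirical versions of our unknowns are the bounded variables
\[
\hat\cA_{ts}=\tfrac1p\tr\mG^{ts},\qquad
\hat\delta^t=\min(\hat\cA_{tt}/T,\,1-\varepsilon),\qquad
\hat\theta^t_j=\ip{\vmu^t_j}{\vw^t},\qquad \hat q^t=\|\vw^t\|^2 .
\]
A hat on a quantity of \eqref{eq:defs} means that it is evaluated at these variables.

Let $\mP_{-i}$ be the orthogonal projector onto the vectors in the range of $\mP$ whose $i$th coordinate is zero. Repeat the construction with $\mP_{-i}$ in place of $\mP$, leaving sample $i$ out of the norm bound and of the empirical means. This defines $\Omega_{-i}$, $\vw_{-i}$, $\mG_{-i}$, $\bar\vx^t_{-i}$ and the label means $\bar y^t_{-i}$. None of them depends on $\vx_i$, and the last four are bounded. Since $\mP_{-i}\mK\mP_{-i}=\mP_{-i}(\mP\mK\mP)\mP_{-i}$, we have $\Omega\subset\Omega_{-i}$.

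\begin{lemma}
\label{lem:loo}
Let $i\in\cC^s$ and $\mathring\vx_i=\vx_i-\bar\vx^s_{-i}$. Then $g_i=O(1)$, and on $\Omega$, for every $t$,
\begin{equation}
\label{eq:dw}
\vw^t-\vw^t_{-i}=\frac{g_i}N\mG^{ts}_{-i}\mathring\vx_i ,
\end{equation}
a vector of norm $O(p^{-1/2})$. The entries of $\hat\cA,\hat\vde,\hat\vth,\hat\vq$ are insensitive, and
\begin{align}
g_i&\simeq\frac{y_i-\bar y^s+\hat\theta_{(i)}+\ip{\vxi_i}{\vw^s_{-i}}}{1-\hat\delta^s},\label{eq:g}\\
\hat\cA&\simeq\mLa+\hat\cA\hat\mDe_0\mLa,\qquad \hat\delta^s\simeq\hat\cA_{ss}/T .\label{eq:Ahat}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Exact formulas on $\Omega$.} The vector $\vu_i=\frac{n^s}{n^s-1}\mP\ve_i$ spans the orthogonal complement of the range of $\mP_{-i}$ in the range of $\mP$. It satisfies $\mP=\mP_{-i}+\vu_i\ve_i^\T\mP$ and $\mZ\vu_i=\ve_s\otimes\mathring\vx_i$. Thus \eqref{eq:basic} gives
\[
\vg=\mP_{-i}(\vy+\mZ^\T\vw)+g_i\vu_i .
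\]
Multiplying by $\mA\mZ/N$ and solving for $\vw$ gives \eqref{eq:dw}. Inserting \eqref{eq:dw} in $\frac{n^s}{n^s-1}g_i=\ip{\vu_i}{\vy+\mZ^\T\vw}$ gives
\begin{equation}
\label{eq:schur}
\Big(\frac{n^s}{n^s-1}-\frac1N\mathring\vx_i^\T\mG^{ss}_{-i}\mathring\vx_i\Big)g_i
=y_i-\bar y^s_{-i}+\ip{\mathring\vx_i}{\vw^s_{-i}} .
\end{equation}
These identities hold for every $\vy\in\R^n$. Take $\vy=\ve_i$, for which $\vw_{-i}=0$ and $g_i=\mR_{ii}\in[0,1/\varepsilon]$. Then \eqref{eq:schur} shows that the bracket equals $1/\mR_{ii}\ge\varepsilon$, and \eqref{eq:dw} shows that $\mG\mZ\mP\ve_i=\mR_{ii}\mG_{-i}(\ve_s\otimes\mathring\vx_i)$. By \eqref{eq:basic} and symmetry, $\mG=\mA+\frac1N\sum_i(\mG\mZ\mP\ve_i)\vz_i^\T\mA$. Taking the trace of each block, we obtain
\begin{equation}
\label{eq:trace}
\hat\cA_{tt'}=\mLa_{tt'}+\sum_s\frac1N\sum_{i\in\cC^s}\mR_{ii}\,\frac{\vx_i^\T\mG^{ts}_{-i}\mathring\vx_i}{p}\,\mLa_{st'} .
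\end{equation}

\emph{Estimates.} By \eqref{eq:schur} and Lemma~\ref{lem:conc}, $g_i=O(1)$ and $\|\mathring\vx_i\|=O(\sqrt p)$. So on $\Omega$, both \eqref{eq:dw} and $\bar\vx^s-\bar\vx^s_{-i}=\mathring\vx_i/n^s$ have norm $O(p^{-1/2})$. Also, $\mG-\mG_{-i}$ is bounded and has rank at most one on $\Omega$, by \eqref{eq:basic}. As $\P(\Omega)\to1$, it follows that
\[
\|\vw-\vw_{-i}\|\simeq0,\qquad\|\bar\vx^t-\bar\vx^t_{-i}\|\simeq0,\qquad
\hat\cA_{tt'}\simeq\tfrac1p\tr\mG^{tt'}_{-i}.
\]
This proves the insensitivity claims, and that of $\ip{\bar\vx^s}{\vw^s}$. By Lemma~\ref{lem:conc}, the bracket in \eqref{eq:schur} is $\simeq1-\hat\cA_{ss}/T$. Since it is at least $\varepsilon$ on $\Omega$, we get $\hat\delta^s\simeq\hat\cA_{ss}/T$ and $\mR_{ii}\simeq1/(1-\hat\delta^s)$. Lemma~\ref{lem:conc} now turns \eqref{eq:trace} into \eqref{eq:Ahat}.

Finally, \eqref{eq:schur} gives \eqref{eq:g} with an additional term $-\ip{\bar\vx^s}{\vw^s}$ in the numerator. Apply $\E_i$ and sum over $i\in\cC^s$. The sums of $g_i$ and of $\hat\theta_{(i)}$ over $\cC^s$ are zero, and the average of $y_i-\bar y^s$ tends to zero. Therefore
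\[
\frac1N\sum_{i\in\cC^s}(g_i-\E_ig_i)\simeq\frac{\rho^s}{Tc}\,\frac{\ip{\bar\vx^s}{\vw^s}}{1-\hat\delta^s}.
\]
By Lemma~\ref{lem:avg}, the additional term is $\simeq0$.
\end{IEEEproof}

\subsection{The Stein identity}
\label{app:stein}

Let $\vxi$ have the law of any one of the $\vxi_i$ and be independent of the data. Let $\E'$ denote expectation over $\vxi$ alone.

\begin{proposition}
\label{prop:stein}
Let $\phi(x)=x$ or $\phi(x)=e^{\ii x}$. Fix a task $t$, a number $\lambda\in\R$ and a bounded deterministic $\vv\in\R^p$. With $\zeta=\ip{\vxi}{\vv+\lambda\vw^t}$,
\begin{equation}
\label{eq:stein}
\E'\big[\ip{\vxi}{\vw^t-\hat\vb^t}\,\phi(\zeta)\big]\simeq\lambda\,\hat\tau^t\,\E'\phi'(\zeta).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $\vh=\E'[\vxi\phi(\zeta)]$, $\mJ=\lambda\E'[\vxi\vxi^\T\phi'(\zeta)]$ and $\psi=\lambda\E'\phi'(\zeta)$. A subscript $-i$ means that $\vw^t$ is replaced by $\vw^t_{-i}$. The coordinates of $\vxi$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\E'[\vxi F]\|^2\le\E'|F|^2$ for any $F$. Consequently $\vh,\mJ,\psi$ are bounded, $\vh$ and $\psi$ are Lipschitz functions of $\vw^t$, and Taylor's formula gives
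\[
\|\vh-\vh_{-i}-\mJ_{-i}(\vw^t-\vw^t_{-i})\|
\le C\big(\E'\ip{\vxi}{\vw^t-\vw^t_{-i}}^4\big)^{1/2}\le C'\|\vw^t-\vw^t_{-i}\|^2 .
\]
In particular $\psi$, $\ip{\vmu^s_j}{\vh}$ and $X_s:=\ip{\vw^s}{\vh}$ are insensitive. By the definition of $\vw$,
\begin{equation}
\label{eq:X}
X_{t'}=\sum_s\mLa_{t's}\,\frac1N\sum_{i\in\cC^s}U_i,\qquad U_i=g_i\ip{\vx_i}{\vh}.
\end{equation}

Fix $i\in\cC^s$. On $\Omega$ the Taylor remainder is $O(1/p)$, while $\|\vx_i\|=O(\sqrt p)$. Off $\Omega$, $g_i=0$. So \eqref{eq:dw} gives
\[
U_i\simeq g_i\ip{\vx_i}{\vh_{-i}}+g_i^2\,\tfrac1N\vx_i^\T\mJ_{-i}\mG^{ts}_{-i}\mathring\vx_i .
\]
Apply Lemma~\ref{lem:conc} first to $\vxi_i$ and then to $\vxi$:
\[
\tfrac1N\vx_i^\T\mJ_{-i}\mG^{ts}_{-i}\mathring\vx_i
\simeq\tfrac1N\tr(\mJ_{-i}\mG^{ts}_{-i})
=\lambda\E'\big[\tfrac1N\vxi^\T\mG^{ts}_{-i}\vxi\;\phi'(\zeta_{-i})\big]
\simeq\frac{\hat\cA_{ts}}T\,\psi .
\]
Thus $U_i=O(1)$. Now substitute \eqref{eq:g}, and write $\tilde g_i=y_i-\bar y^s+\hat\theta_{(i)}$. Once the insensitive factors are taken out of $\E_i$, only the mean and covariance of $\vxi_i$ are needed:
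\[
\E_iU_i\simeq\frac{\tilde g_i\ip{\vmu_{(i)}}{\vh}+X_s}{1-\hat\delta^s}
+\frac{\hat\cA_{ts}}T\,\psi\,\frac{\tilde g_i^2+\hat q^s}{(1-\hat\delta^s)^2}.
\]
Sum over $i\in\cC^s$. In the first fraction $\bar y^s$ drops out, because $\sum_{i\in\cC^s}\vmu_{(i)}=0$. We get $\frac1N\sum_{i\in\cC^s}\E_iU_i\simeq(\hat\mDe_0X+F)_s$, where $F_s$ is the insensitive variable
\[
F_s=\sum_j\hat\kappa^s_j(\ell^s_j+\hat\theta^s_j)\ip{\vmu^s_j}{\vh}
+\psi\,\frac{\rho^s\hat\cA_{ts}}{T^2c(1-\hat\delta^s)^2}\,(\hat\nu^s+\hat q^s).
\]
By \eqref{eq:X} and Lemma~\ref{lem:avg}, $X\simeq\mLa(\hat\mDe_0X+F)$. Multiply on the left by $\mI_T+\hat\cA\hat\mDe_0$. By \eqref{eq:Ahat} the right side becomes $\hat\cA(\hat\mDe_0X+F)$, so $X\simeq\hat\cA F$. Coordinate $t$ of this relation is $\ip{\vw^t}{\vh}\simeq\ip{\hat\vb^t}{\vh}+\psi\hat\tau^t$, which is \eqref{eq:stein}.
\end{IEEEproof}

\subsection{Computation of the mean and the variance}
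\label{app:mv}

Take $\phi(x)=x$ and $\lambda=0$ in \eqref{eq:stein}. This gives $\ip{\vv}{\vw^t}\simeq\ip{\vv}{\hat\vb^t}$. We use it with $\vv$ equal to each class mean. Since $\hat\vb^t$ is a combination of these means with bounded coefficients, we also get $\ip{\hat\vb^t}{\vw^t}\simeq\|\hat\vb^t\|^2\simeq\hat\beta^t$. Next take $\phi(x)=x$, $\lambda=1$ and $\vv=0$. This gives $\hat q^t-\ip{\hat\vb^t}{\vw^t}\simeq\hat\tau^t$. Hence
\begin{equation}
\label{eq:approx}
\hat\vth\simeq\hat\mTh_0\hat\mDe(\vl+\hat\vth),\qquad
\hat\vq\simeq\hat\vbeta+\hat\mH(\hat\vnu+\hat\vq).
\end{equation}

The pair $(\hat\cA,\hat\vde)$ does not depend on the labels. We apply \eqref{eq:approx} to $2T+2$ label vectors at once: the given $\vy$, the indicator of each class, and a vector of signs that alternate within each class. Collect $\hat\cA$, $\hat\vde$ and the resulting pairs $(\hat\vth,\hat\vq)$ in one random vector. It stays in a fixed compact set $\mathcal K$, on which $\cA$ is symmetric, $\delta^t\le1-\varepsilon$ and $q^t\ge0$. Equations \eqref{eq:A}--\eqref{eq:q}, written for all these label vectors, are continuous on $\mathcal K$. By \eqref{eq:Ahat} and \eqref{eq:approx}, the random vector satisfies them up to an error that tends to zero in probability. By compactness, they have a solution in $\mathcal K$, and the distance from the random vector to the set of solutions tends to zero in probability. Each solution has two properties.
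\begin{itemize}
\item Equation \eqref{eq:th} reads $(\mI_{2T}-\mTh_0\mDe)(\vl+\vth)=\vl$. For the class indicators, $\vl$ runs through a basis of $\R^{2T}$. So $\mI_{2T}-\mTh_0\mDe$ is invertible.
\item For the alternating signs, $\vl=0$ and $\nu^t\ge1$. By \eqref{eq:q}, the positive vector $\vv=\vnu+\vq$ satisfies $\mH\vv\le\vq<\vv$ entrywise. As $\mH$ has nonnegative entries, its spectral radius is less than one.
\end{itemize}

For uniqueness, let $(\cA,\vde)$ and $(\cA',\vde')$ solve \eqref{eq:A}, with $\mH$ and $\mH'$ of spectral radius less than one. Computing $(\mI+\cA\mDe_0)\mLa(\mI+\mDe_0'\cA')$ in two ways gives $\cA-\cA'=\cA(\mDe_0-\mDe_0')\cA'$. The diagonal entries yield
\[
|\delta^t-\delta'^t|\le\sum_s\sqrt{\mH_{ts}\mH'_{ts}}\;|\delta^s-\delta'^s| .
\]
The positive vectors $\vv=(\mI-\mH)^{-1}\one_T$ and $\vv'=(\mI-\mH')^{-1}\one_T$ satisfy $\mH\vv<\vv$ and $\mH'\vv'<\vv'$. By Cauchy--Schwarz, $\sum_s\sqrt{\mH_{ts}\mH'_{ts}}\sqrt{v_sv'_s}<\sqrt{v_tv'_t}$. At an index $t$ that maximizes $|\delta^t-\delta'^t|/\sqrt{v_tv'_t}$, the two inequalities force this maximum to be zero. So $\vde=\vde'$ and $\cA=\cA'$.

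This proves Proposition~\ref{prop:sol}. It also shows that $(\hat\cA,\hat\vde,\hat\vth,\hat\vq)\simeq(\cA,\vde,\vth,\vq)$, and therefore $\|\hat\vb^t-\vb^t\|\simeq0$ and $\hat\tau^t\simeq\tau^t\ge0$. For an unlabeled $i\in\cC^t_j$ we have $y_i=0$, and $f_i1_\Omega\simeq\bar y^t+g_i$ by \eqref{eq:basic}. So \eqref{eq:g} becomes
\begin{equation}
\label{eq:score}
f_i1_\Omega\simeq m^t_j+\frac{\ip{\vxi_i}{\vw^t_{-i}}}{1-\delta^t}.
\end{equation}
The numerator has mean zero and variance $\E\|\vw^t_{-i}\|^2\to q^t$. This proves (i).

\subsection{Computation of the law}
\label{app:law}

Let $\vxi$ have the law of $\vxi_i$. Then $\ip{\vxi_i}{\vw^t_{-i}}$ has the law of $\ip{\vxi}{\vw^t_{-i}}$, which is $\simeq\ip{\vxi}{\vw^t}$. Fix $\omega\in\R$ and set
\[
\Psi(\lambda)=\E\exp\big(\ii\ip{\vxi}{\omega\vb^t+\lambda(\vw^t-\vb^t)}\big).
\]
Take the expectation of \eqref{eq:stein} with $\phi(x)=e^{\ii x}$ and $\vv=(\omega-\lambda)\vb^t$. It gives $\Psi'(\lambda)+\lambda\tau^t\Psi(\lambda)\to0$ for each $\lambda$. The left side is bounded on compact intervals, uniformly in $n$. Multiply it by $e^{\lambda^2\tau^t/2}$ and integrate from $0$ to $\omega$. By dominated convergence,
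\[
\E e^{\ii\omega\ip{\vxi}{\vw^t}}-e^{-\omega^2\tau^t/2}\,\E e^{\ii\omega\ip{\vxi}{\vb^t}}\to0 .
\]
With \eqref{eq:score}, the characteristic functions of $f_i$ and $f_i^\star$ differ by $o(1)$ at each point. The variables $f_i^\star$ are bounded in $L^2$, hence tight. L\'evy's continuity theorem, applied along subsequences, gives (ii). Statement (iii) follows, because $q^t=\beta^t+\tau^t$ and $e^{-\omega^2\tau^t/2}$ never vanishes.

\subsection{Closed forms}
\label{app:closed}

Equation \eqref{eq:th} gives $\vth=\mTh\mDe\vl$ and $\mDe(\vl+\vth)=(\mI_{2T}-\mDe\mTh_0)^{-1}\mDe\vl$. The first relation and \eqref{eq:L} give the formula for $\va^t_j$. Solving \eqref{eq:q} gives
\[
q^t=\sum_s(\ve_t+\bar\vr^t)_s\,\beta^s+\sum_s\bar r^t_s\,\nu^s .
\]
By the definition of $\vb^s$, the first sum is $(\vl+\vth)^\T\mDe\mOm^t_0\mDe(\vl+\vth)=\vl^\T\mDe\mOm^t\mDe\vl$. Since the means are centered, $\ip{\vpi^s}{\vth}=0$, and so
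\[
\nu^s=\gamma^s-(\bar y^s)^2+\sum_j\frac{\rho^s_j}{\rho^s}\big(2\theta^s_j\ell^s_j+(\theta^s_j)^2\big).
\]
By \eqref{eq:L}, the second sum is therefore
\[
\tilde\vy^\T(\mT^t\odot\tilde\mD)\tilde\vy-\sum_s\bar r^t_s\ip{\vpi^s}{\vl}^2+2\vth^\T\cD_{\vr^t}\vl+\vth^\T\cD_{\vr^t}\vth .
\]
Substituting $\vth=\mTh\mDe\vl$ and $\vl=\mL\tilde\vy$ gives $q^t=\tilde\vy^\T\mB^t\tilde\vy$. This proves (iv). \hfill$\blacksquare$

\end{document}
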